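# Learning Markov Random Fields under Unknown Noise Rates Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of bounded-degree Markov random fields (MRFs) from samples in which each bit is flipped independently at an unknown, vertex-dependent rate. The problem takes polynomial time when the rates are known. When they are unknown, the model need not be identifiable, but for trees an equivalent model can still be found efficiently. We show that this is impossible for general bounded-degree MRFs unless $\mathrm{NP}=\mathrm{RP}$. The result holds at arbitrarily high temperature, with every rate equal to $0$ or to a fixed $q\in(0,1/2)$. It holds even if the learner may return any binary MRF of degree $c\log n$, with arbitrary channels, at total variation distance $1-\exp(-n^c)$. Finding the graph of any such model that fits the data exactly is also hard. For Ising models, we prove hardness of proper learning even when the width bound is relaxed by a factor of $5/4$.

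## 1 Introduction

Sparse Markov random fields can be learned efficiently from clean samples at any temperature [5, 7, 12, 16]. However, in sensor networks and biological assays, each variable is measured by a different device whose error rate is rarely known. In this paper, we consider the simplest version of this situation, in which every bit is flipped independently with its own unknown probability.

Known rates cause little difficulty, because the noise can be inverted on small marginals. Goel, Kane and Klivans [11] give a near-optimal algorithm for Ising models in that case, and remark that it is unclear how to estimate an unknown flip rate. Bresler, Mossel and Sly [7] show that unknown noise can make different graphs produce the same data. Katiyar, Shah and Caramanis [15] therefore propose to learn the model up to equivalence, and they do so efficiently for trees. This leaves a basic question: *given noisy samples of a bounded-degree MRF, can one efficiently find some sparse MRF and some noise rates that explain them?*

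We answer this question in the negative. We construct distributions by adding noise to a *signed* latent field on a graph. Removing the noise at two adjacent vertices produces a negative probability. Leaving it in place along a long path produces long-range conditional dependence. Hence, a sparse explanation must denoise an independent set that meets every long path, and such a set is hard to find. We establish three results, each assuming $\mathrm{NP}\ne\mathrm{RP}$.

- For a fixed class of bounded-degree MRFs, no efficient learner finds even a very inaccurate explanation of degree $c\log n$ (Theorem 1).
- For the same class, no efficient learner finds the graph of an exact explanation of degree $c\log n$ (Theorem 2).
- Ising models of width $\lambda$ cannot be efficiently learned by Ising models of width $5\lambda/4$, of any degree (Theorem 3).

Note that these results concern learners that return a model of the clean data. They do not rule out density estimation with other representations; see Remark 2.

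### 1.1 Related Literature

**Learning MRFs from corrupted samples.** The algorithm of [7] tolerates noise that is small relative to the interactions. Erasures are handled in [11, 12], and flips at known rates in [11]. Trees with unknown noise are treated in [14, 15, 20]. To our knowledge, the earlier obstructions specific to unknown rates concern identifiability. Our results accept any of the equivalent models as an answer.

**Hardness with latent variables.** Entirely unobserved vertices make it hard to distinguish MRFs [4] and to learn restricted Boltzmann machines [6]. Singular hidden Markov models can encode noisy parities [19]. In our setting, every vertex is observed through a well-conditioned channel, and revealing the rates makes the problem easy. Our results are representation-dependent in the sense of [21].

**Proxies and instruments.** Unbiased proxies for functions of clean spins are used in [11]. Conditional moment equations in which some observations stand in for latent variables, while others serve as instruments, are used for identification in causal inference [18] and off-policy evaluation [23]. We use equations of this form to refute a proposed explanation.

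**Combinatorial reductions.** Partitioning a graph into an independent set and small components is studied in [2]. We need a gap version on graphs of large girth, which we obtain from the PCP theorem [1] by random cloning, as in [9, 22]. For Ising models, we use the graph balancing reduction of [8].

## 2 Preliminaries

**Model setup.** Let $V=[n]$. An MRF with graph $G'$ is a law on $\{0,1\}^V$ proportional to a product of nonnegative functions on cliques of $G'$. A positive law has a unique expansion
$$\log P(z)=\sum_{S\subseteq V}\theta_S\prod_{v\in S}(2z_v-1).$$
Its *dependency graph* joins $u$ and $v$ if $\theta_S\neq0$ for some $S\ni u,v$. Its *width* is $\max_v\sum_{S\ni v}|\theta_S|$. It is an *Ising model* if $\theta_S=0$ for $|S|>2$.

The learner observes independent copies of $Y$, obtained from $Z\sim P$ by flipping each $Z_v$ independently with probability $q_v$. Let $\mathcal M(d,\lambda,\alpha,q)$ be the set of laws of $Y$ for which $P$ is positive, has degree at most $d$ and width at most $\lambda$, every nonzero $\theta_S$ with $S\ne\emptyset$ has magnitude at least $\alpha$, and every $q_v\in\{0,q\}$.

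**Learning goal.** An *explanation of degree $D$* consists of an MRF $P'$, whose graph $G'$ has maximum degree at most $D$, and binary channels
$$a_v=\Pr(Y_v=1\mid Z_v=0),\qquad b_v=\Pr(Y_v=1\mid Z_v=1).$$
The potentials and channels are otherwise arbitrary. By relabeling $Z_v$, we assume $a_v\le b_v$. We write $Q'$ for the resulting law of $Y$ and $\mathbb E'$ for expectation under the explanation. A learner is *efficient* if it runs in time $\mathrm{poly}(n)$ and succeeds with probability at least $2/3$ on every law in the class.

**Remark 1 (Known rates and unlimited time).** With known rates, one can invert the noise on all marginals of $2d+1$ vertices and run the algorithm of [7]. This recovers the graph from $O(\log n)$ samples in polynomial time. With unknown rates, the class has an $\varepsilon$-cover of log-cardinality $O(n\log(n/\varepsilon))$, so polynomially many samples suffice given unlimited time.

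**Notation.** We fix a rational $q\in(0,1/2)$, put $\rho=1-2q$, and let $\mathsf F(y\mid x)$ be the channel with flip rate $q$. The graph $G$ is simple and has maximum degree at most $\Delta$, the absolute constant in Lemma 6. We write $\partial S$ for the outer vertex boundary of $S$ in $G$, and $N'(v)$ for the neighborhood of $v$ in $G'$. A set $I$ is an *independent feedback set* if it is independent and $G-I$ is acyclic.

## 3 Non-identification via Signed Latent Fields

In this section, we construct a distribution that has many possible explanations and can be sampled without knowing any of them.

**Definition 1 (Signed latent field).** For $x\in\{0,1\}^V$, let $e(x)$ count the edges of $G$ with both ends equal to $1$. Define
$$W(x)=\mu^{|x|}(-3)^{e(x)},\qquad \nu(x)=\frac{W(x)}{\sum_{x'}W(x')},\qquad Q_G(y)=\sum_x\nu(x)\prod_v\mathsf F(y_v\mid x_v).$$

Here, $\mu>0$ is any sufficiently small rational constant, depending only on $q$ and $\Delta$. Although $\nu$ takes negative values, the noise makes $Q_G$ positive.

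**Lemma 1.** *The normalizing constant of $\nu$ is positive, and the following hold.*

- *(1a) $Q_G$ is a probability distribution. It can be sampled within total variation distance $\zeta$ in time $\mathrm{poly}(n,\log(1/\zeta))$.*
- *(1b) $\nu(x_S=0)\ge 2^{-|S|}$ for every $S\subseteq V$.*
- *(1c) $\nu(x_v=1)>0$ for every $v$, and $\nu(x_u=x_v=1)\le-2\mu^2$ for every edge $uv$.*

Next, we regard some of the flips as measurement noise and absorb the others into the model.

**Lemma 2 (Sparse explanations).** *There are an absolute constant $d$ and constants $\lambda,\alpha>0$, depending only on $q$ and $\mu$, with the following property. If $I$ is independent and every component of $G-I$ has at most $\Delta+1$ vertices, then $Q_G\in\mathcal M(d,\lambda,\alpha,q)$. The rates are $q$ on $I$ and $0$ elsewhere, and $\sum_{S\ni v,|S|\ge2}|\theta_S|=O(\mu)$ for every $v$.*

The last bound says that the temperature can be made arbitrarily high.

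**Example 1 (Bipartite graphs).** If $G$ is bipartite, either side can serve as $I$. We obtain two explanations that disagree about the flip rate at every vertex.

## 4 Testing with Proxies and Instruments

We now prove a converse to Lemma 2. Fix an explanation of degree $D\ge1$, and put
$$\delta=\rho^2\mu^2/4,\qquad \mathrm{err}(v)=\max\{|a_v-q|,\ |b_v-(1-q)|\}.$$
Thus, $\mathrm{err}(v)$ is small when the explanation removes almost exactly the noise that Definition 1 adds at $v$.

**Definition 2 (Tests).** A *test with gap $\gamma$* consists of a support $T\subseteq V$, an anchor $v\in T$, and a function $\varphi(Y_T)\in[-1,1]$ such that, almost surely,
$$\mathbb E'[\varphi\mid Z_{V\setminus\{v\}}]\le \mathbb E_{Q_G}[\varphi]-\gamma .$$

The first two tests exclude uninformative channels and adjacent denoised vertices.

**Lemma 3 (Edge tests).** *Let $uv$ be an edge of $G$. Suppose (3a) $b_v-a_v<4\delta$, or (3b) $\mathrm{err}(u),\mathrm{err}(v)\le\delta$. Then there is a test with gap $4\delta$ supported on $\{u,v\}$.*

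The third test checks the Markov property of $P'$. It uses the proxies $g_u^0(y)=b_u-y$ and $g_u^1(y)=y-a_u$, which satisfy
$$\mathbb E'[g_u^z(Y_u)\mid Z]=(b_u-a_u)\mathbf 1\{Z_u=z\}.\tag{1}$$

**Lemma 4 (Path test).** *Suppose $G$ has minimum degree at least $2$ and girth greater than $L(D):=D+(D+2)(\Delta+1)^2$. Let $0<\eta\le\delta$, and let $v_0,\dots,v_k$ be a path in $G$ with $1\le k\le D+1$. Suppose (4a) $\mathrm{err}(v_j)>\eta$ for $0<j<k$, and (4b) $v_k\notin N'(v_0)$. Then there is a test with gap $\eta^{CD}$, supported on the components of $G$ that meet $\{v_0\}\cup N'(v_0)$. The constant $C\ge1$ depends only on $q$ and $\mu$.*

The difficulty is that all weights are signed, so a side branch could cancel the dependence along the path. We show that no choice of channels achieves this for all values of the conditioning variables.

Finally, many tests with small gaps give a large total variation distance.

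**Lemma 5 (Decoding an explanation).** *Let $G$ consist of $m$ disjoint copies of an $n_0$-vertex graph with minimum degree at least $2$ and girth greater than $L(D)$. Put $I=\{v:\mathrm{err}(v)\le\delta\}$. If there is no copy in which $I$ is an independent feedback set, then*
$$\mathrm{TV}(Q_G,Q')\ge1-2\exp\left(-\frac{m\,\delta^{2CD}}{8(1+n_0D)^3}\right).$$

## 5 Hardness Results

**Bounded-degree MRFs.** Lemmas 2 and 5 lead to the following gap problem.

**Lemma 6.** *There are an absolute constant $\Delta$ and a randomized algorithm with the following properties. Given a 3-CNF formula of size $N$ and an integer $L$, it runs in time $\mathrm{poly}(N)2^{O(L)}$. It returns a graph $G_0$, possibly empty, with degrees in $[2,\Delta]$ and girth greater than $L$.*

- *(6a) If the formula is satisfiable, $G_0$ has an independent set whose removal leaves components of at most $\Delta+1$ vertices.*
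- *(6b) Otherwise, with probability at least $0.9$, $G_0$ has no independent feedback set.*

We can now state the main result.

**Theorem 1 (Hardness of finding an explanation).** *Suppose $\mathrm{NP}\ne\mathrm{RP}$. There is an absolute constant $d$ such that, for every rational $q\in(0,1/2)$, the following holds for some $\lambda,\alpha,c>0$. No efficient learner, given samples from $Q\in\mathcal M(d,\lambda,\alpha,q)$, returns an explanation of degree at most $c\log n$ with*
$$\mathrm{TV}(Q,Q')\le1-\exp(-n^c).$$
*This remains true if the learner only has to return the channels of such an explanation.*

In particular, one fixed class is hard for every constant output degree and every constant accuracy below $1$. The same class is hard for structure learning.

**Theorem 2 (Hardness of finding a graph).** *In the setting of Theorem 1, no efficient learner returns a graph of degree at most $c\log n$ that is the dependency graph of a positive $P'$ satisfying $Q'=Q$ for some channels.*

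The true graph is always an acceptable answer in Theorem 2, as is every equivalent graph of degree at most $c\log n$.

**Ising models.** The models in Lemma 2 have interactions of constant order greater than two. A separate construction covers pairwise interactions, with a smaller allowance for the learner.

**Theorem 3 (Hardness for Ising models).** *Suppose $\mathrm{NP}\ne\mathrm{RP}$. For every sufficiently small rational $\lambda>0$, there is $\varepsilon>0$ with the following property. Let $Q$ range over zero-field Ising models of degree at most $6$ and width at most $\lambda$, observed with flip rates in $\{0,0.45\}$. No efficient learner returns an Ising model of width at most $5\lambda/4$ and flip rates in $[0,1/2]$ with $\mathrm{TV}(Q,Q')\le\varepsilon$.*

**Remark 2 (Other representations).** Our hard distributions have short descriptions with additional hidden variables, which is how the reductions sample them. The hard task is to split the observed law into a clean model and measurement noise.

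## 6 Conclusion

We have shown that knowing the noise rates changes the computational complexity of learning bounded-degree MRFs, even when any equivalent model is accepted. Efficient algorithms for unknown rates therefore need assumptions beyond bounded degree, well-conditioned channels and high temperature.

Two questions remain. First, we do not know whether Theorem 3 holds with an arbitrary constant in place of $5/4$. Second, it would be interesting to find an analog of Theorem 1 for sparse Gaussian graphical models with unknown noise variances.

## A Proof of Section 3

In this appendix, implicit constants depend only on $q$ and $\Delta$.

### A.1 Proof of Lemma 1

We decouple the edges with auxiliary signs, as in [13]. Orient each edge and give it an independent uniform sign $s_e$. Put $f_v(s)=\prod_{e\ni v}(1\pm2s_e)$, with $+$ when $v$ is the tail of $e$ and $-$ when it is the head. Since $\mathbb E[1\pm2s_e]=1$ and $(1+2s_e)(1-2s_e)=-3$, we have
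$$W(x)=\mathbb E_s\prod_v(\mu f_v(s))^{x_v}.$$
As $|f_v|\le3^\Delta$, the sum $\sum_xW(x)=\mathbb E_s\prod_v(1+\mu f_v)$ is positive for small $\mu$. Define the probability law $\pi(s)\propto\prod_v(1+\mu f_v(s))$, and put $p_v=\mu f_v/(1+\mu f_v)=O(\mu)$. Then
$$\nu(x)=\mathbb E_{\pi}\prod_vp_v^{x_v}(1-p_v)^{1-x_v}.\tag{2}$$

For (1a), equation (2) shows that $Q_G$ is generated by drawing $s\sim\pi$ and then independent bits with means $q+\rho p_v(s)\in(0,1)$. Under $\pi$, the conditional law of one sign depends on at most $2\Delta$ others and is within $O(\mu)$ of uniform. Hence Dobrushin's condition holds, and Glauber dynamics mixes in $O(n\log(n/\zeta))$ steps.

For (1b), use (2) and $1-p_v\ge1/2$.

For (1c), the signs on the edges at $u$ and $v$ have density $1+O(\mu)$ relative to the uniform law. Also, $p_v=\mu f_v+O(\mu^2)$. Therefore,
$$\nu(x_v=1)=\mu+O(\mu^2),\qquad \nu(x_u=x_v=1)=-3\mu^2+O(\mu^3).\qquad\blacksquare$$

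### A.2 Proof of Lemma 2

Let $P$ be obtained from $\nu$ by applying $\mathsf F$ only outside $I$. Applying $\mathsf F$ on $I$ then gives $Q_G$. Since $I$ is independent,
$$P(z)\propto\mu^{|z_I|}\prod_T\Psi_T(z_{T\cup\partial T}),\qquad \Psi_T=\sum_{x_T}\mu^{|x_T|}(-3)^{e(x_T,z_{\partial T})}\prod_{v\in T}\mathsf F(z_v\mid x_v),\tag{3}$$
where $T$ ranges over the components of $G-I$.

The term $x_T=0$ is at least $q^{\Delta+1}$, and the other terms total $O(\mu)$. Thus $\Psi_T=(1+O(\mu))\prod_{v\in T}\mathsf F(z_v\mid0)$. This proves positivity and the bound on the interactions.

Each set $T\cup\partial T$ has at most $(\Delta+1)^2$ vertices, and each vertex lies in at most $\Delta$ such sets. We may therefore take $d=\Delta(\Delta+1)^2$. For fixed $q$ and $\mu$, each $\theta_S$ with $S\ne\emptyset$ is a sum of boundedly many numbers from a fixed finite set. This gives $\lambda$ and $\alpha$. $\blacksquare$

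## B Proof of Section 4

In this appendix, implicit constants may also depend on $\mu$.

### B.1 Proof of Lemma 3

Under (3a), take $\varphi=-(Y_v-a_v)(Y_u-\mathbb E_{Q_G}Y_u)$. By (1), $\mathbb E'[\varphi\mid Z]\le b_v-a_v<4\delta$. By (1c),
$$\mathbb E_{Q_G}\varphi=-\rho^2\{\nu(x_u=x_v=1)-\nu(x_u=1)\nu(x_v=1)\}\ge8\delta.$$

Under (3b), take $\varphi=-(Y_u-a_u)(Y_v-a_v)$. By (1), $\mathbb E'[\varphi\mid Z]\le0$. Replacing $a_u$ and $a_v$ by $q$ changes $\varphi$ by at most $2\delta$. Hence,
$$\mathbb E_{Q_G}\varphi\ge-\rho^2\nu(x_u=x_v=1)-2\delta\ge6\delta.\qquad\blacksquare$$

### B.2 Proof of Lemma 4

Let $S$ consist of $N'(v_0)$ and all vertices within $G$-distance $2$ of the path. Then $|S|\le L(D)$, so $G[S]$ is a forest. By Lemma 3, we may assume $b_u-a_u\ge4\delta$ for all $u\in S$. For $T\subseteq S$, let $W_T$ be the weight in Definition 1 for the graph $G[T]$.

Define $\ell_u^z(x)=\sum_y\mathsf F(y\mid x)g_u^z(y)$. As vectors indexed by $x\in\{0,1\}$,
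$$\ell_u^0=(b_u-q,\ b_u-(1-q)),\qquad \ell_u^1=(q-a_u,\ 1-q-a_u).$$
Each vector has entries in $[-1,1]$ that differ by $\rho$. Their determinant is $\rho(b_u-a_u)\ge4\rho\delta$. Hence, each coordinate vector is a combination of them with coefficients of total magnitude at most $1/(2\rho\delta)$. For any $T\subseteq S$ and any function $f$ on $\{0,1\}^T$, it follows that
$$\max_{z_T}\Big|\sum_{x_T}f(x_T)\prod_{u\in T}\ell_u^{z_u}(x_u)\Big|\ge(2\rho\delta)^{|T|}\max_{x_T}|f(x_T)|.\tag{4}$$

**First step: construct the tests.** Let $U=S\setminus\{v_0,v_k\}$, which contains $N'(v_0)$ by (4b). For $z\in\{0,1\}^U$, let $p_z$ be the probability under the explanation that $Y_{v_0}=1$ given $Z_{N'(v_0)}=z_{N'(v_0)}$. Set $p_z=0$ if the conditioning event is null.

Put $\chi^0(y)=1-q-y$ and $\chi^1(y)=y-q$. For $i\in\{0,1\}$, define
$$\varphi_{z,i}=(Y_{v_0}-p_z)\cdot\prod_{u\in U}g_u^{z_u}(Y_u)\cdot\chi^i(Y_{v_k})\prod_{u\in\partial S}\chi^0(Y_u).$$
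This function takes values in $[-1,1]$. Given $Z_{V\setminus\{v_0\}}$, its factors are independent under the explanation. If $Z_U\neq z$, the product over $U$ has mean zero by (1). If $Z_U=z$, the first factor has mean zero by the Markov property. Thus $\mathbb E'[\varphi_{z,i}\mid Z_{V\setminus\{v_0\}}]=0$.

On the other hand, $\sum_y\mathsf F(y\mid x)\chi^i(y)=\rho\mathbf 1\{x=i\}$, and fixing $x_{\partial S}=0$ decouples $S$ from the rest of $G$. Therefore,
$$\mathbb E_{Q_G}\varphi_{z,i}=\rho^{1+|\partial S|}\,\nu(x_{S\cup\partial S}=0)\,(h_z^\top\Phi_z)_i,\tag{5}$$
where $h_z=(q-p_z,\ 1-q-p_z)^\top$ and
$$\Phi_z(x_{v_0},x_{v_k})=\sum_{x_U}W_S(x)\prod_{u\in U}\ell_u^{z_u}(x_u).$$
We will choose $z$ so that the $2\times2$ matrix $\Phi_z$ is far from singular.

**Second step: factor the determinant.** Deleting the path from $G[S]$ leaves a collection of trees. We call such a tree a *branch* if it is joined to the path, necessarily by a single edge. For a branch $T$ joined through its vertex $u$, put
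$$\psi_T(x)=\sum_{x_T}(-3)^{xx_u}W_T(x_T)\prod_{w\in T}\ell_w^{z_w}(x_w).$$
Let $T_0$ be the union of the other trees, and put $\Lambda=\sum_{x_{T_0}}W_{T_0}(x_{T_0})\prod_{w\in T_0}\ell_w^{z_w}(x_w)$. Then
$$\Phi_z=\Lambda\,E_0KE_1K\cdots KE_k,\qquad K=\begin{pmatrix}1&1\\1&-3\end{pmatrix}.$$
Here $E_j$ is diagonal. Its entry at $x$ is the product of $\mu^x$, the values $\psi_T(x)$ of the branches at $v_j$, and, when $0<j<k$, the factor $\ell_{v_j}^{z_{v_j}}(x)$. Hence,
$$|\det\Phi_z|=\Lambda^2\,4^k\mu^{k+1}\prod_{0<j<k}\big|\ell_{v_j}^{z_{v_j}}(0)\ell_{v_j}^{z_{v_j}}(1)\big|\prod_T|\psi_T(0)\psi_T(1)|.\tag{6}$$
These factors depend on disjoint parts of $z$, so we can maximize them separately.

By (4) and $W_{T_0}(0)=1$, we can make $|\Lambda|\ge(2\rho\delta)^{|T_0|}$.

Next, let $v$ be an interior vertex of the path. Suppose both $\ell_v^0$ and $\ell_v^1$ have an entry of magnitude at most $\eta$. Then $a_v$ and $b_v$ are each within $\eta$ of $\{q,1-q\}$. Since $b_v-a_v>2\eta$, this forces $\mathrm{err}(v)\le\eta$, contrary to (4a). We can therefore make the factor of $v$ in (6) at least $\eta^2$.

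**Third step: rule out cancellation by a branch.** Fix a branch $T$ joined through $u$, and define $t\ge0$ by $t^2=\max_{z_T}|\psi_T(0)\psi_T(1)|$. We show that $t\ge e^{-O(|T|)}$.

For a given $z_{T\setminus u}$, define $\xi\in\mathbb R^2$ by
$$\xi(x_u)=\sum_{x_{T\setminus u}}W_T(x_u,x_{T\setminus u})\prod_{w\in T\setminus u}\ell_w^{z_w}(x_w).$$
Then $\psi_T(0)=A_{z_u}(\xi)$ and $\psi_T(1)=B_{z_u}(\xi)$, for the linear forms
$$A_j(\xi)=\ell_u^j(0)\xi(0)+\ell_u^j(1)\xi(1),\qquad B_j(\xi)=\ell_u^j(0)\xi(0)-3\ell_u^j(1)\xi(1).$$
With $\sigma=\rho(b_u-a_u)$, direct calculation gives
$$\det(A_0,A_1)=\sigma,\qquad\det(B_0,B_1)=-3\sigma,\qquad\det(A_0,B_1)+\det(B_0,A_1)=-2\sigma.$$
So at most one of these four pairs has a determinant of magnitude below $\sigma$. Let $\beta$ be a form in that exceptional pair, or let $\beta=A_0$ if there is no such pair.

For every $z_{T\setminus u}$, we have $|A_0(\xi)B_0(\xi)|\le t^2$ and $|A_1(\xi)B_1(\xi)|\le t^2$. Thus both forms in one of the four pairs have magnitude at most $t$ at $\xi$. If that pair is exceptional, then $|\beta(\xi)|\le t$. Otherwise, inverting the pair gives $\|\xi\|=O(t)$. In either case,
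$$|\beta(\xi)|=O(t).\tag{7}$$

Now apply (4) on $T\setminus u$ to $f(x)=\beta\big(W_T(0,x),W_T(1,x)\big)$. The vertex $u$ has degree at least $2$, and $S$ contains all its neighbors, so $u$ has a neighbor $u'\in T$. At $x=0$, $f$ equals $\beta(1,\mu)$. At the indicator of $u'$, it equals $\mu\beta(1,-3\mu)$.

The vectors $(1,\mu)$ and $(1,-3\mu)$ form a fixed basis, and $\|\beta\|\ge\rho/2$. Hence $\max|f|=\Omega(1)$. By (4), some $z_{T\setminus u}$ gives $|\beta(\xi)|\ge e^{-O(|T|)}$. Together with (7), this proves the claim.

**Fourth step: bound the gap.** Since $|S|=O(D)$, equation (6) now gives a $z$ with $|\det\Phi_z|\ge\eta^{2D}e^{-O(D)}$. The entries of $\Phi_z$ have magnitude at most $e^{O(D)}$, so its smallest singular value is also at least $\eta^{2D}e^{-O(D)}$.

We have $\|h_z\|\ge\rho/2$, and the prefactor in (5) is at least $e^{-O(D)}$ by (1b). Because $\eta\le1/4$, some $i$ therefore satisfies $|\mathbb E_{Q_G}\varphi_{z,i}|\ge\eta^{CD}$ for a sufficiently large constant $C$. One of $\pm\varphi_{z,i}$ is the required test, with anchor $v_0$. $\blacksquare$

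### B.3 Proof of Lemma 5

Form a graph $H$ on the copies by joining two copies whenever $G'$ has an edge between them. Its maximum degree is at most $n_0D$. Put $\gamma=\delta^{CD}$.

Each copy contains an edge inside $I$ or a cycle outside $I$. In the first case, Lemma 3 applies. In the second, take $D+2$ consecutive vertices $v_0,\dots,v_{D+1}$ of the cycle. Some $v_k$ with $k\ge1$ lies outside $N'(v_0)$, so Lemma 4 applies with $\eta=\delta$. Thus every copy yields a test with gap $\gamma$, supported on its closed neighborhood in $H$.

Greedily select $r\ge m/(1+n_0D)^3$ copies at pairwise $H$-distance at least $4$. Their tests $\varphi_1,\dots,\varphi_r$ use disjoint sets of copies, and hence are independent under $Q_G$.

Their anchors are pairwise nonadjacent in $G'$. Under the explanation, condition on all coordinates of $Z$ except the anchors. The tests are then independent, with means at most $\mathbb E_{Q_G}\varphi_j-\gamma$.

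By Hoeffding's inequality, the event $\sum_j(\varphi_j-\mathbb E_{Q_G}\varphi_j)\ge-r\gamma/2$ has probability at least $1-e^{-r\gamma^2/8}$ under $Q_G$, and at most $e^{-r\gamma^2/8}$ under $Q'$. $\blacksquare$

## C Proof of Section 5

### C.1 Proof of Lemma 6

**First step: choose the constraints.** We use two Boolean relations: $x\ne y$, and $R(x,y,z)$, which means $x+y+z\ne1$. Note that $R(x,y,y)$ means $x\le y$. A clause $l_1\vee l_2\vee l_3$ holds exactly when some $x,y,z$ satisfy
$$\neg l_1\le x,\qquad y\le l_2,\qquad z\le l_3,\qquad R(x,y,z).$$
Negations are expressed by fresh variables and $\ne$, so each clause becomes at most seven constraints.

The PCP theorem [1] maps formulas to 3-CNF formulas in polynomial time, preserves satisfiability, and ensures that in the unsatisfiable case every assignment violates a constant fraction of clauses. We thus obtain $M=\mathrm{poly}(N)$ constraints. They are satisfiable if the input is. Otherwise, every assignment violates at least $\kappa M$ of them, for an absolute constant $\kappa>0$.

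**Second step: clone the variables.** Put
$$A=\lceil200/\kappa\rceil,\qquad \Delta=300A(A+3),\qquad k=600(2A)^L.$$
Call an argument position of a constraint a *slot*. Give $tk$ clones to each variable that occupies $t$ slots, for a total of at most $3Mk$ clones.

Draw $AMk$ new constraints independently. For each, choose a uniform original constraint and fill each slot with an independent uniform clone of its variable. In one draw, a given clone occupies $1/(Mk)$ slots in expectation.

Suppose the input is unsatisfiable, and fix an assignment to the clones. Its majority values violate at least $\kappa M$ original constraints. Hence each new constraint is violated with probability at least $\kappa/8$. By Chernoff's bound, fewer than $12Mk$ are violated with probability at most $e^{-25Mk/8}$. By a union bound over at most $2^{3Mk}$ assignments, every assignment violates at least $12Mk$ constraints, except with probability $e^{-Mk}$.

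**Third step: enforce degree and girth.** Delete each constraint that contains a clone occupying more than $\Delta$ slots. By Markov's inequality, the expected number deleted is at most $3AMk(A+3)/\Delta=Mk/100$.

Next, count cycles through $j$ constraints in the incidence multigraph. There are at most $3Mk$ starting clones. Each step through a new constraint has at most $2A$ continuations in expectation. The last exit slot holds the starting clone with conditional probability at most $1/k$. The expected number of these cycles is therefore at most $3M(2A)^j$, and the sum over $1\le j\le L$ is at most $Mk/100$.

While such a cycle remains, delete one of its constraints. With probability at least $0.98$, at most $Mk$ constraints are deleted in total.

**Fourth step: build the graph.** Take the clones as vertices. Represent each constraint $x\ne y$ by an edge. Represent each constraint $R$ by a new *center* joined to its three clones. This graph is simple, has degree at most $\Delta$, and has girth greater than $L$.

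Given a satisfying assignment, let $I$ contain the clones of value $1$ and the centers whose three clones have value $0$. This set is independent. Outside $I$, no two clones are adjacent, and each center has at most one neighbor. The remaining components are thus stars with at most $\Delta+1$ vertices.

In the unsatisfiable case, suppose the events in the second and third steps hold. Given any independent set $I$, assign $1$ exactly to the clones in $I$. At least $11Mk$ surviving constraints are violated.

A violated constraint $x\neq y$ is an edge outside $I$. A violated constraint $R$ has exactly one clone in $I$, so its center and its other two clones lie outside $I$. We obtain at least $11Mk$ internally disjoint connections among at most $3Mk$ clones, all outside $I$. They contain a cycle.

Finally, let $G_0$ be the $2$-core of the graph. It is an induced subgraph that contains every cycle, so both conclusions persist. $\blacksquare$

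### C.2 Proof of Theorem 1

Take $d,\lambda,\alpha$ from Lemma 2. Given a formula of sufficiently large size $N$, put $D=\lceil\log N\rceil$ and apply Lemma 6 with $L=L(D)$. If $G_0$ is empty, accept. Otherwise, let $n_0$ be its number of vertices, and let $G$ consist of
$$m=8N(1+n_0D)^3\lceil\delta^{-2CD}\rceil$$
copies of $G_0$. Then $N\le n\le N^{C'}$ for a constant $C'$. Setting $c=1/(2C')$, we have $c\log n\le D$ and $\exp(-n^c)>2e^{-N}$.

Suppose the learner exists. Run it, within its time bound, on samples generated by (1a) with total error at most $0.01$. Compute $I=\{v:\mathrm{err}(v)\le\delta\}$ from its channels. Accept if $I$ is an independent feedback set in some copy.

If the formula is satisfiable, then $Q_G\in\mathcal M(d,\lambda,\alpha,q)$ by Lemmas 2 and 6. With probability at least $0.65$, the returned channels belong to an explanation of degree at most $D$ with $\mathrm{TV}(Q_G,Q')<1-2e^{-N}$. By Lemma 5, we then accept.

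If the formula is unsatisfiable, we accept with probability at most $0.1$ by (6b). Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [17]. $\blacksquare$

### C.3 Proof of Theorem 2

We use the same reduction. It suffices to compute an independent feedback set from a correct output $G'$. Fix a corresponding explanation with $Q'=Q_G$, and let $I_0=\{v:\mathrm{err}(v)=0\}$. Since $Q'=Q_G$, no test has a positive gap.

By Lemma 3, all channels are invertible and $I_0$ is independent. Apply Lemma 4 with $\eta$ below every nonzero value of $\mathrm{err}$. It shows that if a path has at most $D+2$ vertices and its interior avoids $I_0$, then its ends are adjacent in $G'$. This has two consequences.

- The graph $G-I_0$ has no path on $D+2$ vertices, since its first vertex would have $D+1$ neighbors in $G'$. By the girth condition, $I_0$ is an independent feedback set.
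- If $v\notin I_0$, the $G$-neighbors of $v$ are pairwise adjacent in $G'$.

Now let $v\in I_0$. Inverting the channels shows that $P'$ factors as in (3), with $I_0$ in place of $I$ and real matrices in place of $\mathsf F$. No factor vanishes, since $P'$ is positive. Thus every edge of its dependency graph lies within $T\cup\partial T$ for some component $T$ of $G-I_0$.

Two $G$-neighbors of $v$ lie outside $I_0$. They lie in different components, since otherwise $G$ would have a cycle of length at most $D+2$. They are therefore nonadjacent in $G'$.

Hence $I_0$ consists exactly of the vertices whose $G$-neighborhood is not a clique of $G'$, and we can compute it. $\blacksquare$

### C.4 Proof of Theorem 3

We use spins in $\{\pm1\}$, and put $\tau=\lambda/2.3$ and $\varepsilon=\tau^5$. Implicit constants are absolute. In any Ising model of width $O(\tau)$, conditioning on the other spins shows that any four spins are within $O(\tau)$ of uniform, and that
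$$\mathbb E[Z_iZ_j]=\theta_{ij}+O(\tau^2)\qquad(i\ne j).\tag{8}$$

**First step: construct the distribution.** Satisfiability is NP-complete when each clause has three distinct literals and each literal occurs twice [3]. Following [8], form a *base graph* on the literals and clauses. Join complementary literals by an edge of weight $2$. Join each clause to its literals by edges of weight $1$.

The formula is satisfiable exactly when each edge can be charged to one endpoint so that every vertex receives weight at most $2$. Given a satisfying assignment, charge each heavy edge to the false literal. Charge one edge of each clause to a true literal, and the other two to the clause. Conversely, given a valid charging, declare false the literals that receive heavy edges. Every clause must pass an edge to a literal, and that literal is true.

Replace each base edge $uv$ of weight $\omega$ by a path $u,i,j,v$ with couplings $\omega\tau,\tau,\omega\tau$. Let $X$ follow this zero-field Ising model. Obtain $Y\sim Q$ by flipping every non-base vertex with probability $0.45$. For small $\tau$, Dobrushin's condition holds, so we can sample $Q$ efficiently to any inverse-polynomial accuracy.

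**Second step: a valid charging puts $Q$ in the class.** If $uv$ is charged to $u$, keep $X_i$ as a clean spin with rate $0.45$, and treat $Y_j$ as a clean spin with rate $0$. Summing out $X_j$ gives the factor
$$\cosh(h)\,(1+0.1\,y_j\tanh h),\qquad h=\tau x_i+\omega\tau x_v.$$
Its logarithm is an even function of three spins, so it is pairwise with zero field. It equals $0.1\,y_jh+O(\tau^2)$. The resulting Ising model has degree at most $6$ and width at most $2.2\tau+O(\tau^2)\le\lambda$.

**Third step: compare moments.** Suppose the learner succeeds. Let $Z$ follow its Ising model, with couplings $\theta'$, and let $q'_w$ be its flip rates.

Every vertex $w$ has a neighbor $w'$ with $\mathbb E_Q[Y_wY_{w'}]=\Omega(\tau)$. By (8), the same moment under $Q'$ is $(1-2q_w')O(\tau)$. Hence $1-2q'_w=\Omega(1)$.

Put $r_w=1/(1-2q'_w)$ at base vertices and $r_w=0.1/(1-2q'_w)$ elsewhere. Then $0.1\le r_w=O(1)$, and $r_w\ge1$ at base vertices. For $|S|\le4$,
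$$\mathbb E\prod_{w\in S}Z_w=\Big(\prod_{w\in S}r_w\Big)\,\mathbb E\prod_{w\in S}X_w+O(\tau^5).\tag{9}$$

Fix one of the paths $T=\{u,i,j,v\}$. Let $J$ be the coefficient of $z_uz_iz_jz_v$ in the logarithm of the marginal law of $Z_T$. We compute $J$ in two ways.

**Fourth step: bound $J$ using the Ising form.** Put $U_s=\sum_{w\notin T}\theta'_{sw}Z_w=O(\tau)$ for $s\in T$. Up to terms of degree at most two, the log-marginal is $\log\mathbb E_0\exp(\sum_{s\in T}z_sU_s)$, where $\mathbb E_0$ refers to the learner's model with $T$ deleted. By Taylor expansion, $J$ is the joint cumulant of $U_u,U_i,U_j,U_v$ plus $O(\tau^5)$.

Under $\mathbb E_0$, the joint cumulant of four spins is $-2+O(\tau)$ if their indices all coincide, and $O(\tau)$ otherwise. Therefore,
$$J=-2\sum_{w\notin T}\theta'_{uw}\theta'_{iw}\theta'_{jw}\theta'_{vw}+O(\tau^5).$$
For $w\notin T$, the spins $X_i$ and $X_w$ are nonadjacent, so (8) and (9) give $\theta'_{iw}=O(\tau^2)$. By the width bound, $J=O(\tau^5)$.

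**Fifth step: compute $J$ from the moments.** In the law of $X_T$, the rest of the graph only induces a coupling between $u$ and $v$. Once $i$ and $j$ are deleted, $u$ and $v$ are at distance at least $6$. In a zero-field ferromagnet, a correlation is at most the sum, over self-avoiding paths, of the products of the hyperbolic tangents of the couplings [10]. The induced coupling is therefore $O(\tau^6)$. Up to an error of $O(\tau^5)$, we may thus use (9) with the moments of an isolated path.

Odd moments then vanish. Put $e_1=Z_uZ_i$, $e_2=Z_iZ_j$, $e_3=Z_jZ_v$, $t=\tanh(\omega\tau)$ and $t'=\tanh\tau$. The means of $e_1,e_2,e_3$ are
$$m_1=r_ur_it,\qquad m_2=r_ir_jt',\qquad m_3=r_jr_vt.$$
Their central moments are $c_{13}=0$ and
$$c_{12}=r_ur_jtt'(1-r_i^2),\qquad c_{23}=r_ir_vtt'(1-r_j^2),\qquad c_{123}=r_ur_vt^2t'(1-r_i^2)(1-r_j^2).$$
With $\tilde e_s=(e_s-m_s)/(1-m_s^2)$, their density relative to the uniform law is
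$$\prod_{s=1}^3(1+m_se_s)\cdot\big(1+c_{12}\tilde e_1\tilde e_2+c_{23}\tilde e_2\tilde e_3+c_{123}\tilde e_1\tilde e_2\tilde e_3\big).$$
Since $e_1e_3=Z_uZ_iZ_jZ_v$, we obtain $J$ as the coefficient of $e_1e_3$ in its logarithm:
$$J=-m_2c_{123}-c_{12}c_{23}+O(\tau^5)=-2r_ur_ir_jr_v(tt')^2(1-r_i^2)(1-r_j^2)+O(\tau^5).$$
Comparison with the fourth step gives $(1-r_i^2)(1-r_j^2)=O(\tau)$. For small $\tau$, it follows that $\max(r_i,r_j)\ge0.99$.

**Sixth step: decode.** Charge $uv$ to $u$ if $r_i\ge0.99$, and to $v$ otherwise. In the first case, (8) and (9) give $\theta'_{ui}\ge0.99\,\omega\tau-O(\tau^2)$. The second case is symmetric.

A base vertex that received weight at least $3$ would force the learner's width to be at least $2.97\tau-O(\tau^2)$. This exceeds $5\lambda/4=2.875\tau$. The charging is therefore valid and yields a satisfying assignment, which we can verify. An efficient learner would thus give $\mathrm{NP}=\mathrm{RP}$. $\blacksquare$
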